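# Lower bounds beyond the square-root barrier on model complexity of shallow perceptron networks

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the number $k$ of units and the $l_1$-norm $V$ of output weights of one-hidden-layer networks with a linear output on digitized cubes $\{0,\dots,n-1\}^d$ with $m=n^d$ points. In high dimensions, variational norms cannot give lower bounds much above $\sqrt m$. For every $\varepsilon>0$ and all sufficiently large $n$ and $d$, a randomized construction yields a $\pm1$-valued function that is computed by a two-hidden-layer Heaviside network of size polynomial in $n$ and $d$, while every shallow perceptron network approximating it within a mean square error $c(\varepsilon)>0$ satisfies $\sqrt k\,V\ge m^{1-\varepsilon}$. Input weights are unrestricted, and each unit may have its own monotone activation with values in $[-1,1]$. For this class of units the exponent is optimal along the whole trade-off. In particular, with output weights bounded by 1 the function needs $m^{2/3-\varepsilon}$ units, and $m^{2/3+\varepsilon}$ such units suffice for every $\pm1$-valued function. On the Boolean cube, the bound becomes $\sqrt k\,V\ge(\pi/2)^{(1-\varepsilon)d}$.

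**Keywords** Shallow and deep networks · Model complexity · Variational norms · Finite mappings · Evasive sets

## 1 Introduction

A shallow network can represent any function on a finite domain if it has about as many units as the domain has points. A basic question in comparing architectures is how close to the worst case a function can be while remaining computable by a small network with two hidden layers.

Kůrková [10] sought functions that force either the number of perceptrons or their output weights to be comparable with the size $m$ of the domain. Her tool was variation with respect to perceptrons, which is the least $l_1$-norm of output weights in a representation. She proved that Hadamard matrices induce functions with variation at least of order $m^{1/4}/\log m$, and that those of Sylvester type have small two-hidden-layer networks. Related correlation arguments appear in circuit complexity [7]. For random functions, the bound rises to about $\sqrt m$ [11].

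No choice of function takes this approach much further. On $\{0,\dots,n-1\}^d$, every $\pm1$-valued function has variation at most $7nd\sqrt m$ (Proposition 1). A stronger lower bound must use the fact that the network has few units.

We prove such a bound. For large $n$ and $d$, we obtain a function with a polynomial-size two-hidden-layer network for which every shallow representation with $k$ units and output weight vector $w$ satisfies
$$k\,\|w\|_2\ \ge\ \sqrt k\,\|w\|_1\ \ge\ m^{1-\varepsilon}$$
(Theorem 2). The bound also holds for approximation within a small constant error. It allows arbitrary input weights and arbitrary monotone activations with values in $[-1,1]$. For these units, every $\pm1$-valued function has a representation with $\|w\|_1$ about $m/\sqrt k$, for each $k$ between 3 and $m$ (Proposition 2). Thus a single small two-hidden-layer network is, up to a factor $m^{O(\varepsilon)}$, a worst case for shallow networks of all these widths. With output weights bounded by 1, the worst-case exponent of the number of units is $2/3$.

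Several other lower bounds are related. Exponential separations of one and two hidden layers on continuous domains are proved in [2, 5, 14, 16]. For exact computation on the Boolean cube with unrestricted weights, Williams [17] proved superpolynomial bounds for functions in nondeterministic quasi-polynomial time. Tomar [15], assuming a theorem from another preprint, obtained exponential bounds for explicit functions, with exponents well below $1/2$. Krishnan and Mossel [9] obtained bounds of order $m$ for exact computation of a real-valued function by rectified linear units. We know of no earlier bound with exponent above $1/2$, in high dimensions, for a $\pm1$-valued function with a polynomial-size network and perceptrons with arbitrary input weights.

Our proof uses several known ideas.

- Eldan and Shamir [5] exploited the fact that the spectrum of a perceptron lies on a line. On a grid, this line wraps around the frequency torus and can fill it.
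- The logarithmic Fourier norm of a threshold function was used by Gopalan, Kane and Meka [6].
- Sets that meet all members of a structured family in few points were studied as evasive sets [4, 13].

The new step is to build a small deep network whose spectrum evades all wrapped lines, and to test it with a function adapted to the competing shallow network.

Section 2 introduces notation, and Section 3 gives upper bounds valid for all functions. Section 4 describes the two-hidden-layer networks. Section 5 contains the general lower bound, which Section 6 applies to digitized cubes. Section 7 is a discussion. The main sections explain the ideas, and the proofs are in the Appendix.

## 2 Preliminaries

Let $n\ge2$, $X=\{0,\dots,n-1\}^d$, $m=n^d$ and $N=nd$. We write $e(t)=\exp(2\pi it)$ and $\mathbb T=\mathbb R/\mathbb Z$. Integrals over tori are taken with respect to the uniform probability. The Heaviside function $\vartheta(t)$ equals 1 for $t\ge0$ and 0 otherwise.

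A *shallow network* with $k$ units from a dictionary $G$ computes $h=\sum_{j=1}^kw_jg_j$, where $g_j\in G$ need not be distinct. We use the following dictionaries.

- $G_1$ consists of all functions $x\mapsto\sigma(v\cdot x+b)$, where $v\in\mathbb R^d$, $b\in\mathbb R$ and $\sigma:\mathbb R\to[-1,1]$ is nondecreasing. It contains all Heaviside, signum and sigmoidal perceptrons.
- For an integer $s\ge2$, $G_s$ consists of all functions $x\mapsto S(v\cdot x+b)$, where $S(y)=\sum_{t\in\mathbb Z}c_te(ty)$ is real-valued and $|c_t|\le(1+|t|)^{-s}$. After scaling, $G_2$ contains the rectified linear units, and every $G_s$ contains the logistic ones.

A two-hidden-layer Heaviside network with a linear output has *size at most $L$* if it has at most $L$ units and all its parameters lie in $[-L,L]$.

For a probability distribution $\mu$ on $X$, let $\langle f,g\rangle_\mu=\sum_x\mu(x)f(x)\overline{g(x)}$, with norm $\|\cdot\|_\mu$. Put $\hat\mu(\xi)=\sum_x\mu(x)e(-\xi\cdot x)$, and define the *effective size* of the domain by
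$$M_s(\mu)=\Big(\int_{\mathbb T^d}|\hat\mu|^{1/s}\Big)^{-1}.$$
Since $|\hat\mu|\le1$,
$$\frac1m\le\sum_x\mu(x)^2=\int|\hat\mu|^2\le\int|\hat\mu|\le\frac1{M_s(\mu)}.\tag{1}$$

For the uniform distribution,
$$M_1=(n/\Lambda_n)^d,\qquad \Lambda_n=\int_0^1\Big|\frac{\sin\pi nt}{\sin\pi t}\Big|\,dt.\tag{2}$$
Here $\Lambda_2=4/\pi$ and $\Lambda_n\le\min\{\sqrt n,\,1+\ln n\}$.

Let $\mu_s$ be the product distribution in which each coordinate is a sum of $2s$ independent uniform elements of $\{0,\dots,\lceil n/(2s)\rceil-1\}$. It is supported in $X$, and Parseval's identity gives
$$M_s(\mu_s)=\lceil n/(2s)\rceil^d.\tag{3}$$
In both examples, the effective size exceeds $m^{1-\varepsilon}$ once $n$ is large.

## 3 Upper bounds valid for all functions

The first proposition shows where arguments based on variation must stop.

**Proposition 1** *Every $f:X\to[-1,1]$ is computed by a shallow network with at most $dn^2m$ Heaviside perceptrons and $\|w\|_1\le7N\sqrt m$.*

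When activations may be chosen freely, units can be traded for weights. We cover the frequencies by $k$ arithmetic progressions and collect the Fourier terms from each progression into one ridge function. Such grouping is classical; see, e.g., [3].

**Proposition 2** *For every $s\ge1$ there is $C_s$ such that, for every integer $1\le k\le m$, every $f:X\to[-1,1]$ is computed by at most $3k$ units from $G_s$ with*
$$\|w\|_1\le C_sN\,(m\ln m)^s\,k^{1/2-s}.$$

Take $s=1$ and $k=\lceil m^{2/3}\rceil$, and replace each unit by $\lceil|w_j|\rceil$ copies. Then every such $f$ is computed by $O(Nm^{2/3}\ln m)$ units from $G_1$ with output weights in $[-1,1]$.

## 4 A class of two-hidden-layer networks

The construction has two parameters, an integer $D$ and a real number $0<r\le D/2$. Put $\alpha=\sqrt{2r/D}$. Define a square wave, a quantized cosine, and a function on $\mathbb T^D$ by
$$\operatorname{sq}(y)=(-1)^{\lfloor y/\pi+1/2\rfloor},\qquad \operatorname{qc}(y)=\cos\frac{2\pi\lfloor Dy\rfloor}{D},\qquad F(z)=\operatorname{sq}\Big(\alpha\sum_{i=1}^D\operatorname{qc}(z_i)\Big).$$
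Note that $\operatorname{sq}(y)\cos y=|\cos y|$. Choose $\xi_1,\dots,\xi_D\in[0,1)^d$ and $b_1,\dots,b_D\in[0,1)$ independently and uniformly. Set
$$f(x)=F(z(x)),\qquad z(x)=(\xi_i\cdot x+b_i)_{i=1}^D.\tag{4}$$

Each number $\xi_i\cdot x+b_i$ lies in $[0,N)$. Hence $\operatorname{qc}(\xi_i\cdot x+b_i)$ is an affine combination of the perceptrons $\vartheta(\xi_i\cdot x+b_i-j/D)$, $1\le j\le DN$. On $[-D,D]$, the square wave is a linear combination of at most $D+2$ Heaviside units, one of them constant. Thus $f$ is computed by a two-hidden-layer Heaviside network of size $O(D^2N)$.

Although $f$ has a short description, a constant part of its energy is spread over about $D^r$ frequencies. Let $|\eta|$ denote the number of nonzero entries of a vector $\eta$, and let
$$\Gamma=\{\eta\in\{-1,0,1\}^D:\ (1-\gamma)r\le|\eta|\le(1+\gamma)r\}.$$

**Lemma 1** *For every $0<\gamma\le1/10$ there is $r_0\ge2$ with the following property. If $r\ge r_0$ and $D^\gamma\ge2r$, then there are numbers $a_\eta$, $\eta\in\Gamma$, such that*
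$$\sum_{\eta\in\Gamma}|a_\eta|^2=1,\qquad |a_\eta|^2\le D^{-(1-2\gamma)r},\qquad \sum_{\eta\in\Gamma}\hat F(\eta)\overline{a_\eta}\ge0.79.$$

On $X$, the index $\eta$ corresponds to the frequency $\xi_\eta=\sum_i\eta_i\xi_i\in\mathbb T^d$.

## 5 Lower bounds on numbers of units and output weights

The spectrum of a unit is concentrated along an arithmetic progression, and the number of progressions that need to be considered is limited.

**Lemma 2** *Let $Q$ be the least odd integer with $Q\ge N^{(2s+16)d}$, and let $A=1+2\ln Q$. For $u\in\{0,\dots,Q-1\}^d$, put*
$$p_u(\xi)=\sum_{|t|<Q/2}(1+|t|)^{-s}\,|\hat\mu(\xi-tu/Q)|.$$
*Then $p_u\le A$ and $\int p_u^{1/s}\le A/M_s(\mu)$. For every $g\in G_s$ there are $u$ and $g':X\to\mathbb C$ such that $|g-g'|\le m^{-s-1}$ on $X$ and*
$$\Big|\sum_x\mu(x)g'(x)e(-\xi\cdot x)\Big|\le2p_u(\xi)\quad\text{for all }\xi\in\mathbb T^d.$$

The frequencies $\xi_\eta$ are strongly dependent, but they avoid any fixed small set almost as well as independent ones would. The following moment estimate is of a type familiar from upper tails of subgraph counts [8].

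**Lemma 3** *Let $R,q\ge1$ be integers, and suppose that $|\eta|\le R$ for all $\eta\in\Gamma$. For every measurable $\varphi:\mathbb T^d\to[0,1]$,*
$$\mathbb E\Big(\sum_{\eta\in\Gamma}\varphi(\xi_\eta)\Big)^q\le\Big(|\Gamma|\int\varphi+(2qR+1)^R\Big)^q.$$

To see how these facts combine, take $s=1$, and write $K=D^r$ and $M=M_1(\mu)$. The function $f$ has about $K$ Fourier coefficients of size $K^{-1/2}$, with total $l_1$-mass $\sqrt K$. The first $M/K$ terms of any progression come close to very few of these frequencies. The remaining terms put an $l_1$-mass of about $K/M$ on them.

A unit with output weight $w_j$ can therefore match a few coefficients and contribute about $|w_j|K/M$ to the others. So a network needs either $k\approx K$ units or $\|w\|_1\approx M/\sqrt K$. The proof removes the matched coefficients from the test function. Since this depends on the network, the argument is not limited by variation.

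**Theorem 1** *For every integer $s\ge1$, every $\kappa\in(0,1)$ and every $\varepsilon>0$, there are $C$ and $C'$ with the following property. Let $\mu$ be a distribution on $X$ with $M=M_s(\mu)\ge N^{C'}$. For suitable $D$ and $r$, the function $f$ in (4) is computed by a two-hidden-layer Heaviside network of size at most $N^C$, and with probability at least $0.99$ the following statements hold.*

*Every shallow network $h$ with $k$ units from $G_s$ and $\|f-h\|_\mu^2\le1/2$ satisfies*

*(i) $\|w\|_1\ge M^{\kappa/2-\varepsilon}$;*

*(ii) $k\ge M^{\kappa-\varepsilon}$ or $\|w\|_1\ge M^{s-(s-1/2)\kappa-\varepsilon}$.*

*Moreover,*

*(iii) some shallow Heaviside network $h$ with $k\le M^{\kappa+\varepsilon}$ and $\|w\|_1\le M^{\kappa/2+\varepsilon}$ has $\|f-h\|^2_\mu\le1/2$.*

For $s=1$, the theorem exhibits a jump. With slightly more than $M^\kappa$ units, an $l_1$-norm of about $M^{\kappa/2}$ suffices. With slightly fewer, the norm must be at least about $M^{1-\kappa/2}$.

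## 6 Comparison of one and two hidden layers

Placing functions with different values of $\kappa$ on different slices of the cube gives one function that is hard at all widths.

**Theorem 2** *For every $\varepsilon\in(0,1)$ there are $C$, $d_0$ and $c>0$ with the following property. For all $n\ge2$ and $d\ge d_0$, there is $f:X\to\{-1,1\}$, computed by a two-hidden-layer Heaviside network of size at most $(nd)^C$, such that every shallow network $h$ with $k$ units from $G_1$ and $\frac1m\sum_x(f(x)-h(x))^2\le c$ satisfies*
$$k\,\|w\|_2\ge\sqrt k\,\|w\|_1\ge(n/\Lambda_n)^{(1-\varepsilon)d}.$$

For $n\ge n_0(\varepsilon)$, the right-hand side is at least $m^{1-2\varepsilon}$. Proposition 2 shows that the exponent 1 is optimal for every $3\le k\le m$. By Proposition 1, it cannot be increased for Heaviside perceptrons either.

On the Boolean cube, the right-hand side equals $(\pi/2)^{(1-\varepsilon)d}$, and $\pi/2>2^{0.651}$. For small $\varepsilon$, networks with at most $2^{0.28d}$ units therefore need $\|w\|_1\ge2^{0.51d}$. For large $d$, this exceeds the variation of every $\pm1$-valued function on the cube.

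Theorem 1 with $s=1$ and $\kappa=2/3$, together with (2), bounds the number of units at a fixed error.

**Corollary 1** *For every $\varepsilon>0$ there are $C,n_0,d_0$ with the following property. For all $n\ge n_0$ and $d\ge d_0$, some $f:X\to\{-1,1\}$ has a two-hidden-layer Heaviside network of size at most $(nd)^C$, while every shallow network with units from $G_1$, output weights in $[-W,W]$ with $W\ge1$, and mean square error at most $1/2$ on $X$ has*
$$k\ge m^{2/3-\varepsilon}/W.$$

By the remark after Proposition 2, the exponent $2/3$ is optimal for $G_1$ when $W=1$.

For exact computation we may use $\mu_1$ instead of the uniform distribution. For $n\ge3$ and large $d$, this gives $kW\ge\lceil n/2\rceil^{(2/3-\varepsilon)d}$. The exponent of $m$ then exceeds $1/2$ for every $n\ge17$ and small $\varepsilon$. For 256 levels per coordinate, the bound is $m^{7/12-\varepsilon}$.

Larger exponents hold when the input weights are also bounded and the units are more regular.

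**Corollary 2** *Fix $\varepsilon>0$ and one of the following types of units, with the corresponding exponent $\rho$:*

- *rectified linear units, with $\rho=4/5$;*
- *logistic units, with $\rho=1$;*
- *Heaviside perceptrons with integer input weights, with $\rho=1$.*

*There are $C,n_0,d_0$ and $c>0$ with the following property. For all $n\ge n_0$ and $d\ge d_0$, some $f:X\to\{-1,1\}$ has a two-hidden-layer Heaviside network of size at most $(nd)^C$, while every shallow network of the given type with all parameters in $[-m^c,m^c]$ and $\max_X|f-h|\le0.7$ has $k\ge m^{\rho-\varepsilon}$.*

In the last two cases, the spectrum of a unit is essentially confined to a short progression, much as on continuous domains. The difficulty addressed by Theorem 1 lies in units with jumps or kinks and real input weights.

## 7 Discussion

We determined the worst-case exponents in the trade-off between units and output weights for perceptrons with arbitrary monotone activations, on digitized cubes with many dimensions and many levels. They are attained by functions with polynomial-size two-hidden-layer networks.

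The results have three limitations. First, the construction is randomized. It uses polynomially many random numbers and succeeds with high probability, but we have no deterministic choice for them.

Second, the bounds concern networks with a linear output, and they give no information once $\|w\|_1$ exceeds $m$. For $G_1$ this is essentially unavoidable, by Proposition 2 with $k=1$. The same proposition shows that an exponent above $2/3$ for Heaviside perceptrons would require a property not shared by all monotone activations.

Third, on the Boolean cube we pass the square-root barrier for the output weights of narrow networks, but not for the number of units.

## Appendix

**Proof of Proposition 1** Fourier expansion on $\mathbb Z_n^d$ gives
$$f(x)=\sum_{a\in X}\rho_a\cos(2\pi a\cdot x/n+\phi_a),\qquad \rho_a\ge0,\quad\sum_a\rho_a\le\sqrt m.$$
Each cosine is a function of the integer $a\cdot x\in[0,d(n-1)^2]$, with increments of absolute value at most $2\pi/n$. It is therefore a combination of at most $dn^2$ Heaviside perceptrons with $l_1$-norm at most $1+2\pi d(n-1)\le7N$. □

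**Proof of Proposition 2** Take a prime $P$ with $m<P\le2m$. The map $\iota(x)=\sum_in^{i-1}x_i$ embeds $X$ in $\mathbb Z_P$. Extending $f$ by zero, we get
$$f(x)=\sum_{a\in\mathbb Z_P}c_a\,e(a\iota(x)/P),\qquad\sum_a|c_a|^2\le1.$$

Let $T=\min\{P-1,\lceil P\ln P/k\rceil\}$, so that $T\le8m\ln m/k$. For a uniform nonzero $u\in\mathbb Z_P$, a given $a\ne0$ belongs to $\{u,2u,\dots,Tu\}$ with probability $T/(P-1)$. Thus $k$ independent choices all miss $a$ with probability less than $1/P$. Hence some $k$ progressions $\{0,u_j,\dots,Tu_j\}$ cover $\mathbb Z_P$.

Assign each $a$ to one progression containing it. Let $\rho_j$ be the $l_2$-norm of the coefficients assigned to the $j$-th progression, so that $\sum_j\rho_j\le\sqrt k$. Taking real parts gives
$$f(x)=\sum_{j=1}^kS_j(v_j\cdot x).$$
Here $v_j\in[0,1)^d$ has as coordinates the fractional parts of $u_jn^{i-1}/P$, and $S_j$ is a real trigonometric polynomial of degree at most $T$ and $L_2$-norm at most $\rho_j$.

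For $s\ge2$, the $j$-th term is $\rho_j(1+T)^s$ times an element of $G_s$, which gives the bound.

For $s=1$, we have $|S_j(0)|\le\sqrt{T+1}\,\rho_j$, and the total variation of $S_j$ on $[0,N]$ is at most $2\pi NT\rho_j$. On this interval, $S_j$ is $S_j(0)$ plus a difference of two nondecreasing functions vanishing at 0, whose total increments sum to that variation. This uses three units of total weight at most $7NT\rho_j$. □

**Proof of Lemma 1** Below, $o(1)$ refers to $r\to\infty$ with $\gamma$ fixed, uniformly in $D\ge(2r)^{1/\gamma}$. In particular, $\alpha=o(1)$ and $r^2/D=o(1)$. Put $\psi(z)=\sum_i\cos2\pi z_i$.

By the Jacobi–Anger expansion, the squared moduli of the Fourier coefficients of $\exp(\pm i\alpha\psi)$ are
$$P(\eta)=\prod_iJ_{\eta_i}(\alpha)^2,\qquad\eta\in\mathbb Z^D,$$
where $J_j$ are the Bessel functions. These numbers form a product probability distribution. We have
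$$J_0(\alpha)=1-\alpha^2/4+O(\alpha^4),\qquad |J_{\pm1}(\alpha)|=\alpha/2+O(\alpha^3),\qquad |J_{\pm1}(\alpha)|\le\alpha/2.$$
Under $P$, some entry of $\eta$ has absolute value at least 2 with probability $O(D\alpha^4)=o(1)$. The variable $|\eta|$ is binomial with mean $r+o(1)$. Chebyshev's inequality now gives $P(\Gamma)=1-o(1)$.

Let $U$ be the part of the Fourier series of $\cos\alpha\psi$ indexed by $\Gamma$. It is real-valued and satisfies
$$\|\cos\alpha\psi-U\|_2=o(1),\qquad|\hat U(\eta)|\le(\alpha/2)^{|\eta|}.$$

For $j=2,4$ we have $\int\cos j\alpha\psi=J_0(j\alpha)^D=o(1)$. Hence $\|U\|_2^2=1/2+o(1)$. Moreover,
$$|\cos y|\ge\tfrac32\cos^2y-\tfrac12\cos^4y=\tfrac9{16}+\tfrac12\cos2y-\tfrac1{16}\cos4y,$$
so $\int|\cos\alpha\psi|\ge9/16-o(1)$.

Since $|\sum_i\operatorname{qc}(z_i)-\psi(z)|\le2\pi$, we have $F\cos\alpha\psi\ge|\cos\alpha\psi|-4\pi\alpha$. Therefore $\int FU\ge9/16-o(1)$.

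Set $a_\eta=\hat U(\eta)/\|U\|_2$. As $9\sqrt2/16>0.795$, the last assertion holds for large $r$. Finally, $\|U\|_2\ge1/2$ and $|\eta|\ge1$ give $|a_\eta|\le\alpha^{|\eta|}$. Together with $\alpha^2\le D^{\gamma-1}$, this yields $|a_\eta|^2\le D^{-(1-\gamma)^2r}\le D^{-(1-2\gamma)r}$. □

**Proof of Lemma 2** The bounds on $p_u$ follow from $|\hat\mu|\le1$, the subadditivity of $y\mapsto y^{1/s}$, and $\sum_{|t|<Q/2}(1+|t|)^{-1}\le A$. It suffices to approximate $g$ by a function
$$g'(x)=\sum_{|t|<Q/2}c_t\,e(t\,u\cdot x/Q),\qquad|c_t|\le2(1+|t|)^{-s},$$
with $u\in\mathbb Z^d$, since $u$ may then be reduced modulo $Q$.

*Case $s=1$.* Let $g(x)=\sigma(v\cdot x+b)$. We first replace $v$ by an integer vector, by the standard argument of threshold logic [12]. For $y\in X-X$, impose $u\cdot y\ge1$ if $v\cdot y>0$, and $u\cdot y=0$ if $v\cdot y=0$.

The resulting polyhedron contains a multiple of $v$. It contains no line, because $X-X$ includes the unit vectors and their negatives. So it has a vertex. By Cramer's rule, a positive multiple $u$ of this vertex is an integer vector with entries at most $d!\,n^d\le N^d$ in absolute value.

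The vectors $u$ and $v$ order $X$ in the same way, including ties. Hence $g(x)=S(u\cdot x)$, where $S$ is nondecreasing on an interval of $Q$ consecutive integers and takes values in $[-1,1]$. As a function on $\mathbb Z_Q$, $S$ has cyclic variation at most 4. Its Fourier coefficients satisfy $|c_0|\le1$ and $|c_t|\,|1-e(t/Q)|\le4/Q$. Thus $|c_t|\le1/|t|$ for $0<|t|<Q/2$, and we can take $g'=g$.

*Case $s\ge2$.* Absorb the bias into the coefficients, round $v$ to $u/Q$, and delete the terms with $|t|>Q/2$. Since $A\le3\sqrt Q$, the error is at most
$$(2\pi NA+4)/Q\le33N/\sqrt Q\le m^{-s-1}.\qquad\square$$

**Proof of Lemma 3** Expand the power as a sum over sequences $\eta^1,\dots,\eta^q$. Fix $j\le q$ and $\eta^1,\dots,\eta^{j-1}$, and let $I$ be the union of their supports. Then $|I|\le qR$.

If the support of $\eta^j$ is not contained in $I$, then $\xi_{\eta^j}$ is uniform conditionally on $(\xi_i)_{i\in I}$. In this case the conditional expectation of $\varphi(\xi_{\eta^j})$ is $\int\varphi$. There are at most $(2qR+1)^R$ other choices of $\eta^j$, and for these we use $\varphi\le1$. Summing successively over $\eta^q,\eta^{q-1},\dots,\eta^1$ gives the bound. □

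**Proof of Theorem 1**

*Step 1: parameters.* Let $Q$ and $A$ be as in Lemma 2. Put
$$\gamma=\min\Big\{\frac{\varepsilon}{11s},\frac{1-\kappa}4,\frac1{10}\Big\},\qquad q=\lceil d\ln Q\rceil+5,\qquad\delta=0.01.$$
Since $q\le(2s+18)N^3$ and $N\ge2$, there is an integer $C_1$, depending only on $s$ and $\gamma$, such that $D=N^{C_1}$ satisfies $D^\gamma\ge(5qN)^2$. The size bound follows from Section 4.

Put $K=M^\kappa$, and define $r$ by $D^r=K$. By (1), $r\le\log_2m\le N$, so $D^\gamma\ge2r$. Choose $C'$ so large that $r\ge r_0$ and $K^\gamma\ge10^{10}$. Let $R=\lfloor(1+\gamma)r\rfloor$ and $K_1=K^{1+3\gamma}$. Then
$$|\Gamma|\le(3D)^{R}\le K_1\le M^{1-\gamma},\qquad(2qR+1)^R\le(5qN)^{2r}\le K^\gamma,\qquad A\le K^\gamma.$$
Lemma 1 supplies coefficients with $|a_\eta|^2\le K^{-1+2\gamma}$. Write $e_\eta(x)=e(\eta\cdot z(x))$.

*Step 2: three likely events.* For distinct $x,y\in X$, the points $z(x)$ and $z(y)$ are independent and uniform in $\mathbb T^D$. Thus $\langle f,e_\eta\rangle_\mu$ has mean $\hat F(\eta)$ and, by (1), variance at most $1/M$. By Markov's inequality, except with probability $\delta^{-2}M^{-\gamma}$,
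$$\sum_{\eta\in\Gamma}|\langle f,e_\eta\rangle_\mu-\hat F(\eta)|^2\le\delta^2.\tag{5}$$

For $\eta\ne\eta'$, the difference $\xi_\eta-\xi_{\eta'}$ is uniform in $\mathbb T^d$. Hence $\mathbb E|\langle e_\eta,e_{\eta'}\rangle_\mu|=\int|\hat\mu|\le1/M$. Let $B_0$ be the set of $\eta\in\Gamma$ with
$$\sum_{\eta'\in\Gamma\setminus\{\eta\}}|\langle e_\eta,e_{\eta'}\rangle_\mu|>\delta.$$
Each $\eta$ belongs to $B_0$ with probability at most $\delta^{-1}M^{-\gamma}$. So, except with probability $\delta^{-3}M^{-\gamma}$,
$$\sum_{\eta\in B_0}|a_\eta|^2\le\delta^2.\tag{6}$$

Put $\lambda=(M/K_1)^s\ge1$ and $\varphi_u=\min\{1,\lambda p_u\}$. As $\varphi_u\le(\lambda p_u)^{1/s}$, Lemma 2 gives $|\Gamma|\int\varphi_u\le A$. By Lemma 3, the $q$-th moment of $\sum_\eta\varphi_u(\xi_\eta)$ is at most $(2K^\gamma)^q$. Apply Markov's inequality and take a union bound over the $Q^d$ vectors $u$. Except with probability $Q^d\exp(-q)\le\exp(-5)$,
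$$\sum_{\eta\in\Gamma}\varphi_u(\xi_\eta)\le6K^\gamma\le K^{2\gamma}\quad\text{for all }u.\tag{7}$$

The three exceptional probabilities sum to less than $0.01$. From now on, assume (5)–(7).

*Step 3: test functions.* For $B\subseteq\Gamma$, let
$$\Phi_B=\sum_{\eta\in\Gamma\setminus(B\cup B_0)}a_\eta e_\eta.$$
The Gram matrix of the functions in this sum has unit diagonal, and its off-diagonal absolute row sums are at most $\delta$. By this fact, Lemma 1, (5), (6) and the Cauchy–Schwarz inequality,
$$\|\Phi_B\|_\mu^2\le1+\delta,\qquad \operatorname{Re}\langle f,\Phi_B\rangle_\mu\ge0.79-\delta-\Big(\delta^2+\sum_{\eta\in B}|a_\eta|^2\Big)^{1/2}.\tag{8}$$

*Step 4: a good approximation has many large coefficients.* Let $h=\sum_jw_jg_j$ satisfy $\|f-h\|_\mu^2\le1/2$, and put $V=\|w\|_1$. We may assume $V\le M^s$, since otherwise (i) and (ii) hold.

Let $g_j'$ and $u_j$ be given by Lemma 2, and put $h'=\sum_jw_jg'_j$. Then $|h-h'|\le1/m$. Define
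$$\tau=\delta/\sqrt{K_1},\qquad B=\{\eta\in\Gamma:\ |\langle h',e_\eta\rangle_\mu|>\tau\}.$$
By the Cauchy–Schwarz inequality, $|\langle h',\Phi_B\rangle_\mu|\le\tau\sqrt{|\Gamma|}\le\delta$.

Suppose that $|B|\le\delta^2K^{1-2\gamma}$. Then $\sum_{\eta\in B}|a_\eta|^2\le\delta^2$, and (8) gives
$$\|f-h'\|_\mu\ge\frac{0.79-(2+\sqrt2)\delta}{\sqrt{1+\delta}}>0.75.$$
This contradicts $\|f-h\|_\mu\le1/\sqrt2$. Hence
$$|B|>\delta^2K^{1-2\gamma}.\tag{9}$$

*Step 5: counting the large coefficients.* Put $y_j=2|w_j|/\tau$. For $\eta\in B$, Lemma 2 gives $\sum_jy_jp_{u_j}(\xi_\eta)>1$. Therefore
$$|B|\le\sum_{j=1}^k\sum_{\eta\in\Gamma}\min\{1,y_jp_{u_j}(\xi_\eta)\}.$$
For $y\ge0$, we have two bounds:
$$\min\{1,yp_u\}\le(1+y/\lambda)\,\varphi_u,\qquad \min\{1,yp_u\}\le yA\,\varphi_u.$$
The second uses $p_u\le A$ and $\lambda\ge1$. By (7) and (9), they imply
$$k+\frac{2V}{\lambda\tau}>\delta^2K^{1-4\gamma}\ge2K^{1-5\gamma},\qquad\frac{2AV}\tau>\delta^2K^{1-4\gamma}.$$

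The second inequality gives $V\ge K^{1/2-8\gamma}$, which implies (i). The first gives either $k>K^{1-5\gamma}$ or
$$V>\tfrac12\lambda\tau K^{1-5\gamma}\ge M^sK^{1/2-s-(3s+8)\gamma}.$$
Since $K\le M$ and $(3s+8)\gamma\le\varepsilon$, this proves (ii).

*Step 6: the upper bound.* By (8), $h_0=0.77\operatorname{Re}\Phi_\emptyset$ satisfies
$$\|f-h_0\|_\mu^2\le1-0.99\cdot0.77^2<0.65^2.$$
The function $h_0$ is a combination of functions $\cos2\pi(\xi\cdot x+b)$, with $\xi\in[0,1)^d$ and $b\in[0,1)$, whose coefficients have $l_1$-norm at most $\sqrt{K_1}$. For $0\le y<N$,
$$\cos2\pi y=1-2\pi\int_0^N\sin(2\pi t)\,\vartheta(y-t)\,dt.$$
Consequently, $h_0$ is $V_0=5N\sqrt{K_1}$ times the expectation of a random signed Heaviside perceptron, possibly zero.

As in Maurey's sampling argument [1], some average of $k=\lceil400V_0^2\rceil$ samples, multiplied by $V_0$, lies within $0.05$ of $h_0$. Its distance from $f$ is at most $0.7$. Since $V_0\le K^{1/2+2\gamma}$ and $k\le K^{1+5\gamma}$, this proves (iii). □

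**Proof of Theorem 2** Choose $\ell$ so that $L=2^\ell$ and $\beta=1/(L+1)$ satisfy $3\beta\le\varepsilon/2$. Let $X'=\{0,\dots,n-1\}^{d-\ell}$ and $M=(n/\Lambda_n)^{d-\ell}$. As $M\ge n^{(d-\ell)/2}$, the size hypothesis of Theorem 1 holds for all $n\ge2$ once $d$ is large.

For $j=1,\dots,L$, apply Theorem 1 to the uniform distribution on $X'$, with $s=1$, $\kappa=j\beta$, and $\beta$ in place of $\varepsilon$. Call the resulting function $f_j$. Number the parity patterns of $(x_1,\dots,x_\ell)$ from 1 to $L$. Set $f(x)=f_j(x_{\ell+1},\dots,x_d)$ when the pattern is $j$.

The parity of a coordinate is a linear combination of fewer than $n$ first-layer perceptrons. From the input of each second-layer unit of $f_j$, including the constant unit, subtract a polynomially large multiple of the number of parities that differ from pattern $j$. This switches these units off on all other patterns. Hence $f$ has a two-hidden-layer network of polynomial size.

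Each pattern has probability at least $3^{-\ell}$. Put $c=3^{-\ell}/2$. If $h$ has mean square error at most $c$, then for every $j$ some restriction of $h$ to a slice approximates $f_j$ with mean square error at most $1/2$. Restriction changes only the biases. Clearly $k\ge1$, and there are two cases.

- If $k\ge M^{(L-1)\beta}=M^{1-2\beta}$, part (i) for $f_L$ gives $\|w\|_1\ge M^{1/2-3\beta/2}$.
- Otherwise, $M^{(j-2)\beta}\le k<M^{(j-1)\beta}$ for some $2\le j\le L$. Part (ii) for $f_j$ gives $\|w\|_1\ge M^{1-j\beta/2-\beta}$.

In both cases $\sqrt k\,\|w\|_1\ge M^{1-3\beta}$. For $d\ge2\ell/\varepsilon$, this is at least $(n/\Lambda_n)^{(1-\varepsilon)d}$. The remaining inequality is $\|w\|_1\le\sqrt k\,\|w\|_2$. □

**Proof of Corollary 2** We may assume $\varepsilon<1$. All arguments $y=v\cdot x+b$ of the units satisfy $|y|\le L$, where $L=Nm^c$.

For such $y$, we have $\max\{0,y\}=L\,S(y/(4L))$, where $S$ is a fixed continuous, piecewise linear, 1-periodic function. Its Fourier coefficients are $O((1+|t|)^{-2})$. So a rectified linear unit is $O(L)$ times an element of $G_2$.

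Next, let $\sigma$ be smooth and bounded, with bounded derivatives of every order. Fix a smooth cutoff $\chi$, supported in $(-1/2,1/2)$ and equal to 1 on $[-1/4,1/4]$. The periodic extension of $\chi(y)\sigma(4Ly)$ has Fourier coefficients $O_s(L^s(1+|t|)^{-s})$. So a unit with activation $\sigma$ is $O_s(L^s)$ times an element of $G_s$.

This covers logistic units. It also covers Heaviside perceptrons with integer input weights, because $\vartheta(v\cdot x+b)=\sigma(v\cdot x+\lfloor b\rfloor)$ on $X$ for a fixed smooth $\sigma$ equal to 0 on $(-\infty,-1]$ and to 1 on $[0,\infty)$.

Take $s=2$ for rectified linear units. In the other cases, take $s$ with $2s/(2s+1)\ge1-\varepsilon/2$. Put
$$\kappa=\frac{2s}{2s+1},\qquad\varepsilon'=\frac{\varepsilon}{10},\qquad c=\frac{\varepsilon'}{s+1}.$$
Then $s-(s-1/2)\kappa=\kappa$. For large $n$ and $d$, (3) gives $M=M_s(\mu_s)\ge m^{1-\varepsilon'}$, so Theorem 1 applies to $\mu_s$ with $\varepsilon'$ in place of $\varepsilon$.

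Written over $G_s$, the network has $\|w\|_1\le O_s(L^sm^ck)\le m^{2\varepsilon'}k$, and $\|f-h\|^2_{\mu_s}\le0.49$. Either alternative in (ii) gives $k\ge m^{\kappa-4\varepsilon'}\ge m^{\rho-\varepsilon}$. □
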